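# Revisions versus Users in the Continual Release of Private Synthetic Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A longitudinal study collects one bit from each of $n$ users at each of $T$ time steps, while a curator maintains a differentially private synthetic copy. Existing mechanisms never alter a published entry, and they preserve only special statistics, such as counts of recent contiguous patterns. We study the cost of preserving *arbitrary* workloads of up to quasi-polynomially many linear queries, to constant error, when entries may be revised $r$ times on average.

(1) For $T^{\Omega(1)}\le r\le T$, the number of users needed for worst-case workloads under $\rho$-zCDP, $\rho\le1$, is
$$\sqrt{T/\rho}\;\prod_{j\ge1}\max\{1,\,T/r^j\}$$
up to polylogarithmic factors. For every fixed integer $d$ and constant $\rho$, a budget of $T^{1/d}$ revisions therefore requires $\widetilde\Theta(T^{d/2})$ users.

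(2) For two-way marginals with small constant error and constant $\rho$, we determine the tradeoff for all $r\ge1$, up to constants in the exponents. With $\log T$ revisions, the number of users needed is $T^{\Theta(\log T)}$. With polynomially many users, polynomially many revisions are unavoidable.

Our mechanism keeps exactly $n$ rows and runs in exponential time. The lower bounds are unconditional and hold for any fixed number of synthetic rows.

## 1 Introduction

Synthetic data lets analysts study a sensitive population with their usual software. When the population is followed over time, the real table gains one column per time step, and the synthetic table has to grow with it. The synthetic individuals should also keep their histories, since each change to an old entry can invalidate work based on an earlier release.

Bun, Gaboardi, Neunhoeffer, and Zhang (2024) introduced this problem under the rule that published entries never change. They handle cumulative counts, and counts of patterns in the last $k$ time steps. Anonymous (2027) removes the exponential growth of the dataset in the latter mechanism, and also covers shorter patterns and categorical data. That work stresses that applications want as many statistics preserved as possible, because the relevant ones are rarely known beforehand.

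Both mechanisms depend on the structure of their queries. Neither covers, for example, the correlation between every two time steps. Without the rule against changes, no structure is needed. One can run private multiplicative weights (Hardt & Rothblum, 2010) and publish a new table at every step. This preserves any polynomial-size workload with $\widetilde O(\sqrt T)$ users, but it may revise an entry $T-1$ times. This leads to the question we study:

*How much of the published past must a private curator revise in order to preserve arbitrary statistics?*

### 1.1 Our contributions

A generator has *budget* $r$ if its expected number of revisions, averaged over all entries of the final table, is at most $r$. The budget is *strict* if no entry is ever revised more than $r$ times. Errors are measured in proportions, and the input stream is fixed in advance. Define
$$\Pi(T,r):=\prod_{j\ge1}\max\{1,\,T/r^j\}.$$
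Let $n^*$ be the least number of users for which every workload of at most $T^{\log T}$ linear queries has a $\rho$-zCDP generator with error $\alpha$ and budget $r$.

**Theorem 1** (Consequence of Theorems 3 and 4)**.** *Fix $\alpha\in(0,1/2]$ and $\gamma>0$. For $0<\rho\le1$ and $T^\gamma\le r\le T$,*
$$n^*=\widetilde\Theta\Big(\sqrt{T/\rho}\;\Pi(T,r)\Big),$$
*where the hidden factors are polylogarithmic in $T$ and depend on $\alpha$ and $\gamma$. The hard workloads have polynomial size.*

*If instead $\rho$ is fixed and $(\log T)^{\omega(1)}\le r\le T^{o(1)}$, then*
$$\log n^*\cdot\log r=\big(\tfrac12+o(1)\big)\log^2T.$$

The factor $\sqrt{T/\rho}$ is needed even with unlimited revisions, so $\Pi(T,r)$ is the price of limiting them. At $r=T^{1/d}$, for an integer $d$, this price is $T^{(d-1)/2}$.

Our second result covers all budgets. It also shows that pairwise statistics are as hard as arbitrary ones, up to constants in the exponents.

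**Theorem 2** (Informal version of Corollary 1 and Theorem 5)**.** *There is a constant $c>0$ such that the following holds for every sufficiently small constant error, every constant $\rho\le1$, and all large $T$. Let $r\ge1$ be an integer and let $n=T^\lambda$ with $\lambda\ge4$.*

1. *If $T^{-1/r}+T^{-8/\lambda}\ge1$, then every workload of at most $T^{\log T}$ queries can be preserved with strict budget $r$.*
2. *If $T^{-c/r}+T^{-c/\lambda}<1$, then two-way marginals cannot be preserved with budget $r$.*

The following table gives some values for constant $\rho$.

| Revisions per entry | Users necessary and sufficient | Hard workload |
|---|---|---|
| $T$ | $\widetilde\Theta(\sqrt T)$ | worst case |
| $\sqrt T$ | $\widetilde\Theta(T)$ | worst case |
| $T^{1/d}$, fixed integer $d$ | $\widetilde\Theta(T^{d/2})$ | worst case |
| $\log T$ | $T^{\Theta(\log T)}$ | two-way marginals |
| constant $r\ge1$ | $\exp(T^{\Theta(1/r)})$ | two-way marginals |

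We highlight three consequences.

1. Our mechanism has exactly $n$ rows, a strict budget, and a public calendar of revisions. Our lower bounds allow any number of rows and allow revisions to depend on the data. These extra freedoms therefore do not change the tradeoff.
2. A generator that never revises has budget $1$ in particular. So the guarantees of Anonymous (2027) cannot be extended to all two-way marginals with polynomially many users.
3. Logarithmically many revisions already reduce the requirement from $\exp(T^{\Omega(1)})$ users to quasi-polynomially many.

## 2 Technical Overview

**The mechanism.** At time $t$ we return to the table published at an earlier time $\pi(t)$ and write all later columns afresh. The earlier table must be prepared for this. If real users can extend their histories to score well on a mixture of future queries, then synthetic users must be able to do so too.

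We therefore add *look-ahead tests* to the workload at time $\pi(t)$. They have the form
$$x\mapsto\max_y\frac1s\sum_{i=1}^s f_i(x,y),$$
where the $f_i$ are tests for time $t$. We track only the *deficit*, the amount by which a synthetic value falls short of the real one. This one-sided accounting is taken from Anonymous (2027). A minimax argument shows that the deficit barely grows from $\pi(t)$ to $t$.

For a continuation $y$ of length $\ell$, about $\ell$ terms suffice in the average. Each link of the chain $t,\pi(t),\pi(\pi(t)),\dots$ thus multiplies the logarithm of the number of tests by its length, except for the link to time $0$. A base-$r$ calendar has links of lengths $T/r,T/r^2,\dots$, whose product is $\Pi(T,r)$.

**The lower bound.** We give each user an identifier $x$ and a long random secret $A(x)$. The user's later columns contain an interactive proof, in the style of the sum-check protocol, that the secret is correct. A message of $L$ symbols followed by a random challenge reduces a claim about one table to a claim about a table $L$ times smaller. The last claim is common to all users, so a query can check it.

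Accuracy forces many synthetic rows to pass the proof, and privacy prevents them from holding a correct secret. They must therefore change some message after seeing its challenge.

We arrange the proofs in a tree, so that each message faces $a\approx r\log T$ successive challenges. Answering these by revision would exceed the budget. Messages at depth $j$ have room for about $T/a^j$ symbols, so the proof supports about $\Pi(T,a)$ identifiers. A secret can be learned privately only if about $\sqrt{T/\rho}$ users share it.

**Two-way marginals.** Here each epoch of the stream encodes the whole proof so far, together with certificates that quadratic polynomials can check. Constant error lets a synthetic row ignore some epochs. For each remaining epoch, consider the interval from its arrival to its last substantial rewrite. Soundness implies that only $O(\lambda)$ of these intervals can be pairwise disjoint. A weighted count turns this into a lower bound on revisions.

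## 3 Conclusion

For worst-case workloads and polynomial budgets, the price of limiting revisions is $\Pi(T,r)$ up to polylogarithmic factors. For two-way marginals, and for polylogarithmic or smaller budgets, we leave the constants in the exponents open.

Our mechanism is not efficient. Under standard cryptographic assumptions, no polynomial-time mechanism achieves such generality even offline (Ullman & Vadhan, 2011). It remains open which structured workloads benefit from revisions efficiently.

## References

Anonymous. Cardinality-preserving continual release of private synthetic longitudinal data. arXiv:2612.48806, 2027.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

M. Bun, M. Gaboardi, M. Neunhoeffer, and W. Zhang. Continual release of differentially private synthetic data from longitudinal data collections. *PODS*, 2024.

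M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

E. Cohen, T. Dick, H. Kaplan, R. Kohen, A. Kulesza, K. Nissim, and U. Stemmer. Continual differential privacy versus retroactivity. arXiv:2611.39725, 2026.

A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 1997.

I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

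C. Gentry and D. Wichs. Separating succinct non-interactive arguments from all falsifiable assumptions. *STOC*, 2011.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

Y. He, R. Vershynin, and Y. Zhu. Online differentially private synthetic data generation. arXiv:2402.08012, 2024.

D. Jetchev and K. Pietrzak. How to fake auxiliary input. *TCC*, 2014.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.

## A Other Related Work

We know of no earlier bounds on revisions in the longitudinal model. He et al. (2024) study synthetic data when rows, rather than columns, arrive online. Bun et al. (2017) study the cost of receiving queries online, and Cohen et al. (2026) study the cost of forgetting deleted records. Those two lower bounds concern numerical answers. Our workloads are public, and numerical answers to them need only $\widetilde O(\sqrt{T/\rho})$ users.

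Several of our ingredients come from elsewhere.

- The calendars are versions of the transforms of Bentley & Saxe (1980).
- The minimax step in Lemma 6 follows the auxiliary-input argument of Gentry & Wichs (2011); see also Jetchev & Pietrzak (2014).
- Dwork et al. (2009) force synthetic rows to carry valid signatures, and Ullman & Vadhan (2011) enforce this through marginals by using PCPs. Their results are computational. We replace signatures by interaction, using the round-by-round reduction of Lund et al. (1992).
- Restating the history in each round follows Condon et al. (1997).
- Multiplying two lower bounds by dividing users into labeled groups appears in Bun et al. (2014).

## B Preliminaries

We write $\log$ for $\log_2$. The dataset $D\in\{0,1\}^{n\times T}$ is fixed in advance, and neighboring datasets differ in one row.

At time $t$, a *generator* publishes a table $\widehat D_t\in\{0,1\}^{N\times t}$. This table depends only on the generator's coins and the first $t$ columns of $D$. The number $N$ is arbitrary but fixed. A *revision at time $t$* is an entry of $\widehat D_{t-1}$ whose value is different in $\widehat D_t$. The generator has budget $r$ if, for every $D$, its expected total number of revisions is at most $rNT$.

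A *workload* consists of finite sets $Q_t$ of functions $\{0,1\}^t\to[0,1]$, for $t\in[T]$. Its size is $K=\sum_t|Q_t|$. For a function $f$ and a table $E$, let $f(E)$ be the average of $f$ over the rows of $E$, truncated as needed.

A generator is *$(\alpha,\beta)$-accurate* if, for every $D$, with probability at least $1-\beta$,
$$|q(\widehat D_t)-q(D)|\le\alpha\qquad\text{for all }t\in[T],\ q\in Q_t.$$
"Error $\alpha$" means $(\alpha,1/3)$-accuracy. For *two-way marginals*, $Q_t$ consists of all conjunctions of at most two literals on the first $t$ bits.

### B.1 Differential privacy

Privacy always refers to the entire sequence of tables. An algorithm is $\rho$-zCDP if, for every $p>1$, the Rényi divergence of order $p$ between its outputs on neighboring inputs is at most $\rho p$.

We use three facts from Bun & Steinke (2016). An $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP. The parameter $\rho$ adds under adaptive composition. For inputs that differ in $g$ rows, the divergence of order $p$ is at most $\rho g^2p$.

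**Lemma 1** (Private multiplicative weights; Hardt & Rothblum, 2010)**.** *There is a $\rho$-zCDP algorithm that answers a list of $J$ queries $f:\{0,1\}^T\to[0,1]$ in order, and accesses $D$ only through the value $f(D)$ of the current query. With probability at least $1-\beta$, all its answers have error at most $\eta$, provided that*
$$n\ge C\eta^{-2}\sqrt{T/\rho}\,\ln(2J/\beta)$$
*for an absolute constant $C$.*

This is the usual analysis (Dwork & Roth, 2014, Section 4.2) with zCDP accounting. The algorithm allows $U=O(T/\eta^2)$ update phases. Each phase is a sparse-vector test followed by a Laplace measurement, and is $\varepsilon_0$-DP with $\varepsilon_0=\sqrt{2\rho/U}$. Accuracy holds when $O(J)$ Laplace variables of scale $O(1/(\varepsilon_0n))$ are all at most a small constant times $\eta$ in magnitude.

### B.2 Codes, fingerprints, and certificates

By the Gilbert–Varshamov bound, for every $B$ there is a linear code $\mathrm{Enc}:\{0,1\}^{\lfloor B/4\rfloor}\to\{0,1\}^B$ of relative distance at least $1/8$. Shorter messages are padded with zeros. To *decode* a word is to take the nearest encoding of a message of the expected format, with fixed tie-breaking. A word at relative distance less than $1/16$ from such an encoding decodes to its message. We write $\mathrm{dist}$ for relative Hamming distance.

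Let $\mathbb F$ be the field of size $2^\varphi\in[T^3,2T^3)$. For $m\in\mathbb F^L$, put $\mathrm{ev}(m,z)=\sum_l m[l]z^{l-1}$. If $L\le T$ and $m\ne m'$, then for uniform $\zeta\in\mathbb F$,
$$\Pr[\mathrm{ev}(m,\zeta)=\mathrm{ev}(m',\zeta)]\le T^{-2}.\tag{1}$$

**Lemma 2.** *There is a constant $\kappa$ with the following property. For every satisfiable Boolean circuit $\Phi$ of size $S$, there is a polynomial $P(y,\xi)$ of degree at most two, in the input $y$ of $\Phi$ and $S^{O(1)}$ further bits $\xi$, such that:*

1. *the absolute values of the coefficients of $P$ sum to at most $\kappa$;*
2. *if $\Phi(y)=1$, then $P(y,\xi)=0$ for some $\xi$;*
3. *$P(y,\xi)\ge\mathrm{dist}(y,\Phi^{-1}(1))$ for all Boolean $y$ and $\xi$.*

*Proof.* The assignment tester of Dinur (2007) gives $S^{O(1)}$ constraints of constant arity, on $y$ and on auxiliary variables over a constant alphabet. If $\Phi(y)=1$, all constraints can be satisfied. Every assignment violates at least an $\epsilon\cdot\mathrm{dist}(y,\Phi^{-1}(1))$ fraction of them, for an absolute constant $\epsilon>0$.

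Represent the auxiliary variables by bits. Compute each constraint by a constant-size NAND circuit, with a new bit for each gate. For a gate with inputs $a,b$ and output $1-z$, use the penalty $ab-2az-2bz+3z$. It is $0$ when $z=ab$ and at least $1$ otherwise.

For each constraint, sum its gate penalties and add one minus its output bit. Average over the constraints and divide by $\epsilon$. □

## C The Mechanism

**Definition 1.** A *calendar* is a map $\pi:[T]\to\{0,\dots,T-1\}$ such that $\pi(t)$ always lies in the chain $t-1,\pi(t-1),\pi(\pi(t-1)),\dots,0$. The *depth* of $t$ is the number of applications of $\pi$ that take $t$ to $0$. Time $t$ *writes* columns $\pi(t)+1,\dots,t$.

A calendar has *profile* $(\ell_1,\dots,\ell_d)$, with all $\ell_j\ge1$, if every depth is at most $d$ and $t-\pi(t)\le\ell_j$ whenever $t$ has depth $j$.

**Lemma 3.** *Let $b,T\ge2$ be integers, and let $d$ be the least integer with $b^d\ge T$. Some calendar writes each column at most $db$ times and has a profile $(\ell_1,\dots,\ell_d)$ with $\prod_{j=2}^d\ell_j\le2^{d-1}\Pi(T,b)$.*

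*Proof.* Put $\ell_j=\lceil T/b^{d-1}\rceil b^{d-j}\le2T/b^{j-1}$ for $j\in[d]$, and put $\ell_{d+1}=1$. Then $\ell_1\ge T$, and each ratio $\ell_j/\ell_{j+1}$ is an integer at most $b$.

Let the *rank* of $t$ be the least $j\in[d]$ with $\ell_{j+1}\mid t$. For this $j$, set $\pi(t)=\ell_j\lfloor(t-1)/\ell_j\rfloor$. The chain of $t-1$ consists of its roundings down to multiples of $\ell_{d+1},\dots,\ell_1$, so $\pi$ is a calendar.

Either $\pi(t)=0$ or $\pi(t)$ has smaller rank than $t$. Hence depth is at most rank, which gives the profile. Finally, a column is written by at most $\ell_j/\ell_{j+1}\le b$ times of rank $j$. □

**Lemma 4.** *If $T<\binom{d+w}{d}$, then some calendar of depth at most $d$ writes each column at most $w$ times.*

*Proof.* We build a calendar of length $\binom{d+w}{d}-1$ and truncate it. It is empty if $d=0$ or $w=0$. Otherwise, run the calendar for $(d,w-1)$, then take one step $t^*$ with $\pi(t^*)=0$, and then run the calendar for $(d-1,w)$ shifted by $t^*$. The depth and write bounds follow by induction, and Pascal's identity gives the length. □

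Fix a calendar with profile $(\ell_1,\dots,\ell_d)$. Let $\eta=\alpha/(4d)$ and $s_t=\lceil(t-\pi(t))/\eta^2\rceil$. For $t=T,\dots,1$, define the *tests*
$$\mathcal F_t=\{0\}\cup\{q,\,1-q:q\in Q_t\}\cup\bigcup_{u:\pi(u)=t}\mathcal G_u,$$
$$\mathcal G_t=\Big\{x\mapsto\max_{y\in\{0,1\}^{t-\pi(t)}}\frac1{s_t}\sum_{i=1}^{s_t}f_i(x,y)\;:\;f_1,\dots,f_{s_t}\in\mathcal F_t\Big\}.$$
Functions in $\mathcal F_t$ read $t$ bits, and functions in $\mathcal G_t$ read $\pi(t)$ bits. All take values in $[0,1]$, and none depends on the data.

**Algorithm 1: Continual generation with a revision calendar**

Let $\widehat D_0$ consist of $n$ empty rows, and start one instance of the algorithm of Lemma 1. At each time $t$:

1. Obtain an answer $a_f$ for every $f\in\mathcal F_t$.
2. Among all $E\in\{0,1\}^{n\times t}$ whose first $\pi(t)$ columns equal $\widehat D_{\pi(t)}$, choose one that minimizes $\max_{f\in\mathcal F_t}(a_f-f(E))$.
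3. Publish $\widehat D_t=E$.

## D Accuracy and Privacy Analysis

**Theorem 3.** *Let $\alpha,\beta,\rho\in(0,1]$. Suppose the calendar has profile $(\ell_1,\dots,\ell_d)$ and writes each column at most $r+1$ times. Then Algorithm 1 is $\rho$-zCDP, has exactly $n$ rows, and has strict budget $r$. For an absolute constant $C$, it is $(\alpha,\beta)$-accurate whenever*
$$n\ge C\,\frac{d^2}{\alpha^2}\sqrt{\frac T\rho}\;\ln\frac{2(K+T)}\beta\;\prod_{j=2}^d\frac{32d^2\ell_j}{\alpha^2}.$$

We first count the tests.

**Lemma 5.** *For every $t$, we have $\ln|\mathcal F_t|\le\ln(1+2K+T)\prod_{j=2}^d(2\ell_j/\eta^2)$.*

*Proof.* Let $\phi_j$ be the maximum of $\ln|\mathcal F_t|$ over times of depth $j$, or $0$ if there are none. We have
$$|\mathcal F_t|\le1+2K+\sum_{u:\pi(u)=t}|\mathcal F_u|^{s_u}.$$
Therefore $\phi_d\le\ln(1+2K+T)$ and, for $j<d$,
$$\phi_j\le\ln(1+2K+T)+\lceil\ell_{j+1}/\eta^2\rceil\phi_{j+1}.$$
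The claim follows by induction, because $1+\lceil\ell/\eta^2\rceil\le2\ell/\eta^2$ for $\ell\ge1$. □

Define the *deficit* $\Delta_t=\max_{f\in\mathcal F_t}(f(D)-f(\widehat D_t))$, and let $\Delta_0=0$.

**Lemma 6.** *Let $p=\pi(t)$, and suppose $n\ge\eta^{-2}\ln(2|\mathcal F_t|)$. Then some extension $E$ of $\widehat D_p$ to $t$ columns satisfies $f(D)-f(E)\le\Delta_p+2\eta$ for all $f\in\mathcal F_t$.*

*Proof.* Every $g\in\mathcal G_t$ satisfies $g(D)\le g(\widehat D_p)+\Delta_p$. For $p\ge1$ this holds because $\mathcal G_t\subseteq\mathcal F_p$. For $p=0$ it holds because $g$ is constant.

Fix a distribution $\nu$ on $\mathcal F_t$. Put $f_\nu=\mathbb E_{f\sim\nu}f$ and $H(x)=\max_yf_\nu(x,y)$. Draw $f_1,\dots,f_{s_t}$ independently from $\nu$, and let $g\in\mathcal G_t$ be the resulting test. For each $(x,y)$, the sample average has mean $f_\nu(x,y)$ and sub-Gaussian variance proxy $1/(4s_t)$. Jensen's inequality and the sub-Gaussian maximal inequality give
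$$H(x)\le\mathbb E\,g(x)\le H(x)+\sqrt{\frac{(t-p)\ln2}{2s_t}}\le H(x)+\eta.$$
Consequently,
$$f_\nu(D)\le H(D)\le\mathbb E\,g(D)\le\mathbb E\,g(\widehat D_p)+\Delta_p\le H(\widehat D_p)+\Delta_p+\eta.$$
Extending each synthetic row by its maximizing $y$ gives a table $E$ with $f_\nu(E)=H(\widehat D_p)$.

So for every $\nu$, some extension has $f_\nu(D)-f_\nu(E)\le\Delta_p+\eta$. By the minimax theorem, some random extension satisfies $f(D)-\mathbb Ef(E)\le\Delta_p+\eta$ for all $f\in\mathcal F_t$.

These expectations depend only on the distribution of each row, so we may sample the rows independently. By Hoeffding's inequality, the probability that some $f(E)$ is more than $\eta$ below its mean is at most $|\mathcal F_t|e^{-2n\eta^2}<1$. □

*Proof of Theorem 3.* Tests in $\mathcal F_t$ use only the first $t$ columns, so Step 1 can be carried out at time $t$. All tables are obtained by post-processing the answers, which proves privacy.

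Since $\pi(t)$ lies in the chain of $t-1$, both $\widehat D_{t-1}$ and $\widehat D_t$ extend $\widehat D_{\pi(t)}$. Thus only columns written at time $t$ can change. The first write of a column is not a revision, which proves the budget.

By Lemma 5, the assumption on $n$ implies the hypotheses of Lemmas 1 and 6, with $J=\sum_t|\mathcal F_t|$. Suppose all answers have error at most $\eta$. Then Step 2 finds an extension whose deficit is within $2\eta$ of the best possible. Lemma 6 gives
$$\Delta_t\le\Delta_{\pi(t)}+4\eta,$$
so $\Delta_t\le4d\eta=\alpha$. Since $\mathcal F_t$ contains both $q$ and $1-q$, this bounds the absolute error of every $q\in Q_t$. □

**Corollary 1.** *Fix $\alpha,\rho\in(0,1]$ and let $T$ be large. Let $r\ge1$ be an integer and let $\lambda\ge4$ satisfy $T^{-1/r}+T^{-8/\lambda}\ge1$. If $n\ge T^\lambda$, then every workload of size at most $T^{\log T}$ has a $\rho$-zCDP generator with error $\alpha$ and strict budget $r$.*

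*Proof.* Put $d=\min\{T,\lfloor\lambda/4\rfloor\}$. We claim that $\binom{d+r}{r}\ge T$. This is clear if $d=T$. Otherwise $d\ge\lambda/8$, so $T^{-1/r}+T^{-1/d}\ge1$. Then $T^{-1/r}\ge r/(d+r)$ or $T^{-1/d}\ge d/(d+r)$. In either case,
$$\binom{d+r}{r}\ge\max\Big\{\Big(\frac{d+r}r\Big)^r,\Big(\frac{d+r}d\Big)^d\Big\}\ge T.$$
Apply Lemma 4 with $w=r+1$, and then Theorem 3 with every $\ell_j=T$. For large $T$, the required number of users is at most $T^{4d}\le n$. □

## E A Matching Lower Bound

**Theorem 4.** *Let $T$ exceed an absolute constant, let $r\ge1$, and let $0<\rho\le1$. Put $T'=T/\log^3T$ and $a=\lceil400\,r\log T\rceil$. There is a workload of $T^{O(1+\log T/\log a)}$ Boolean queries for which every $\rho$-zCDP generator with error $1/2$ and budget $r$ needs*
$$n\ge\tfrac12\sqrt{T'/\rho}\;\Pi(T',a).$$

### E.1 Secrets cannot be guessed

In our datasets, one user's row depends on the secrets of other users. The next lemma shows that privacy still protects each secret.

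**Lemma 7.** *Give each user a fixed identifier from a set $X$ of size $M$, with at most $g$ users per identifier. Let $A:X\to\mathbb F^L$ be uniformly random. Let $\omega$ be independent randomness that determines a set $Z\subseteq\mathbb F$ with $|Z|\le L/2$.*

*Suppose the row of a user with identifier $x$ is determined by $x$, $A(x)$, $\omega$, and the values $\mathrm{ev}(A(x'),z)$ for $x'\in X$ and $z\in Z$. Consider an algorithm that reads the dataset and lists at most $T$ pairs. The probability that it lists some pair $(x,A(x))$ is at most*

1. *$MTe^{\rho g^2}|\mathbb F|^{-L/4}$, if it is $\rho$-zCDP;*
2. *$MTe^{\varepsilon}|\mathbb F|^{-L/2}+n\delta$, if it is $(\varepsilon,\delta)$-DP and $g=1$.*

*Proof.* Fix $x$. The vectors $e$ with $\mathrm{ev}(e,z)=0$ for all $z\in Z$ form a subspace of dimension at least $L/2$. Obtain $A'$ from $A$ by adding a uniform vector of this subspace to $A(x)$. The corresponding datasets $D$ and $D'$ differ only in the rows with identifier $x$.

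Let $p$ and $p'$ be the probabilities, over the algorithm's coins, of listing $(x,A(x))$ on inputs $D$ and $D'$. Given $A'$ and $\omega$, the vector $A(x)$ is uniform on a coset of the subspace. Hence $\mathbb Ep'\le T|\mathbb F|^{-L/2}$.

In the first case, the Rényi divergence of order $2$ is at most $2\rho g^2$. Cauchy–Schwarz then gives $p\le e^{\rho g^2}\sqrt{p'}$, so $\mathbb Ep\le e^{\rho g^2}\sqrt{\mathbb Ep'}$. In the second case, $p\le e^\varepsilon p'+\delta$, and $p=p'$ if no user has identifier $x$. Summing over $x$ proves both bounds. □

### E.2 The hard instance

**Layout.** Let $h\ge0$ be the largest integer with $a^h\le T'$, so that $h+1\le\log T$. Take the complete $a$-ary tree of depth $h$. Each node at depth $j$ receives a block of
$$B_j=\Big\lfloor\frac T{(h+1)a^j}\Big\rfloor$$
columns. Blocks are placed in preorder, and any remaining columns are zero.

Put $L_j=\lfloor B_j/(8\varphi)\rfloor$. For large $T$,
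$$B_j\ge\frac T{2(h+1)a^j}\qquad\text{and}\qquad L_j\ge\frac{2T'}{a^j}.\tag{2}$$
Let $X=[L_1]\times\dots\times[L_h]$, which is a single point if $h=0$. Its size $M$ satisfies $\Pi(T',a)\le M\le T^h$. Assign identifiers so that each has at most $g=\lceil n/M\rceil$ users.

**Data.** Draw a uniform $A:X\to\mathbb F^{L_0}$. Draw an independent uniform challenge $\zeta_u\in\mathbb F$ for each non-root node $u$. Write $x^{j\to l}$ for $x$ with its $j$-th coordinate replaced by $l$.

Define $m_{\rm root}(x)=A(x)$. For a node $u$ at depth $j$ with parent $v$, define $m_u(x)\in\mathbb F^{L_j}$ by
$$m_u(x)[l]=\mathrm{ev}\big(m_v(x^{j\to l}),\zeta_u\big).\tag{3}$$
By induction, $m_u(x)$ depends on $x$ only through $x_{j+1},\dots,x_h$. In particular, a leaf has the same message for all $x$.

A user with identifier $x$ has $\mathrm{Enc}(x,A(x))$ in the root block and $\mathrm{Enc}(m_u(x))$ in every other block $u$. These fit, since $\varphi L_j\le B_j/8$ and $\log M\le\log^2T$.

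**Workload.** Take a root-to-leaf path $v_0,\dots,v_h$ and a tuple $(z_1,\dots,z_{h+1},y)\in\mathbb F^{h+2}$. The corresponding query is posed at the last column of block $v_h$. It accepts a row if the blocks on the path are exact encodings of some $(x,\mu_0),\mu_1,\dots,\mu_h$ such that
$$\mu_j[x_j]=\mathrm{ev}(\mu_{j-1},z_j)\ \text{ for all }j\in[h],\qquad\mathrm{ev}(\mu_h,z_{h+1})=y.\tag{4}$$
The workload contains all these queries. It has size at most $T|\mathbb F|^{h+2}$ and does not depend on $A$ or the challenges.

### E.3 Analysis

*Proof of Theorem 4.* Run the generator on the random dataset. Independently choose a uniform synthetic row, a uniform path $v_0,\dots,v_h$, and a uniform $z_{h+1}\in\mathbb F$. Set $z_j=\zeta_{v_j}$ for $j\in[h]$, and set $y=\mathrm{ev}(m_{v_h},z_{h+1})$. Let $t$ be the last column of block $v_h$.

By (3), every real row passes the resulting query. Accuracy therefore implies that the chosen row passes it at time $t$ with probability at least $\frac23\cdot\frac12=\frac13$. We exclude two bad events.

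*Heavy revision.* For a non-root node $u$, let $R_u$ count the revisions of the chosen row that lie in the block of $u$'s parent and occur while the columns of $u$'s subtree arrive. No revision is counted twice, so $\sum_u\mathbb ER_u\le rT$.

Since $v_j$ is uniform among $a^j$ nodes, Markov's inequality and (2) give
$$\Pr\Big[\exists j\in[h]:R_{v_j}\ge\frac{B_{j-1}}{16}\Big]\le\sum_{j=1}^h\frac{16}{a^jB_{j-1}}\sum_{u\text{ at depth }j}\mathbb ER_u\le\frac{32(h+1)r}a\le0.08.$$

*A lucky challenge.* For $j<h$, decode block $v_j$ of the chosen row just before block $v_{j+1}$ begins. For $j=h$, decode it at time $t$. Call the results $(\hat x,\sigma_0),\sigma_1,\dots,\sigma_h$.

Given the path, $z_{j+1}$ is independent of the pair $(\sigma_j,m_{v_j}(\hat x))$. Indeed, neither the function $m_{v_j}$ nor any column seen by the time of this decoding uses $z_{j+1}$. By (1), except with probability $(h+1)T^{-2}$, for all $0\le j\le h$,
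$$\mathrm{ev}(\sigma_j,z_{j+1})=\mathrm{ev}(m_{v_j}(\hat x),z_{j+1})\quad\Longrightarrow\quad\sigma_j=m_{v_j}(\hat x).\tag{5}$$

With probability at least $1/4$, the row passes and neither bad event occurs. In that case, each block on the path changed in less than a $1/16$ fraction of its positions between its decoding and time $t$. Hence $\hat x=x$ and $\sigma_j=\mu_j$ for every $j$.

The last condition of (4), together with (5), gives $\mu_h=m_{v_h}(x)$. If $\mu_j=m_{v_j}(x)$ and $j\ge1$, then (3) and (4) give
$$\mathrm{ev}(\mu_{j-1},z_j)=\mu_j[x_j]=\mathrm{ev}(m_{v_{j-1}}(x),z_j),$$
so $\mu_{j-1}=m_{v_{j-1}}(x)$ by (5). By induction, $\mu_0=A(x)$.

Thus decoding the root block of a random row at the end of a random leaf yields a pair $(x,A(x))$ with probability at least $1/4$. This procedure is post-processing of the generator.

Apply Lemma 7, taking $Z$ to be the challenges of the root's children. This set is empty if $h=0$, and otherwise has size at most $a\le T'\le L_0/2$. We obtain
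$$\rho g^2\ge\tfrac14L_0\ln|\mathbb F|-\ln(4MT)\ge T'.$$
So $g\ge\sqrt{T'/\rho}\ge2$, and $n>(g-1)M\ge gM/2$. □

*Proof of Theorem 1.* Put $b=\lfloor r/\lceil\log T\rceil\rfloor$, which is at least $2$ in both regimes for large $T$. The calendar of Lemma 3 has $d\le\lceil\log T\rceil$, so it writes each column at most $r$ times. The workload of Theorem 4 has size at most $T^{\log T}$. Theorems 3 and 4 now give
$$\tfrac12\sqrt{T'/\rho}\;\Pi(T',a)\le n^*\le O(d/\alpha)^{2d}\,\log^2T\,\sqrt{T/\rho}\;\Pi(T,b).$$

Suppose $r\ge T^\gamma$. Then $d$ is bounded, and so is the number of nontrivial factors in each product. Each factor is within a polylogarithmic multiple of the corresponding factor of $\Pi(T,r)$. The hard workload has polynomial size. This proves the first claim.

For the second claim, comparing a sum with an integral gives
$$\log\Pi(T,b)=\frac{\log^2T}{2\log b}-O(\log T),$$
and likewise for $\Pi(T',a)$. In this regime, $\log a$ and $\log b$ are both $(1+o(1))\log r$. The logarithms of all remaining factors are $O(\log T)=o(\log^2T/\log r)$. □

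## F Two-Way Marginals

**Theorem 5.** *There are absolute constants $\alpha_0,c>0$ such that the following holds for all large $T$ and all $r,\lambda\ge1$. Suppose a generator for $n\le T^\lambda$ users has budget $r$ and error $\alpha_0$ on two-way marginals. If it is $1$-zCDP or $(1,1/(10n))$-DP, then*
$$T^{-c/r}+T^{-c/\lambda}\ge1.$$

### F.1 Counting rewrites

**Lemma 8.** *Give each $i\in[R]$ a set of* anchors *in $\{i,\dots,R\}$ that includes $i$. Let $Y$ be the total number of anchors other than these initial ones. Let $\tau(i,j)$ be the last anchor of $i$ that is at most $j$.*

*Let $G$ be a set of pairs $i<j$ in $[R]$, and let $h\ge1$. Suppose that for each $j$, no $h+1$ of the intervals $[i,\tau(i,j)]$ with $(i,j)\in G$ are pairwise disjoint. Then for every $\theta>0$,*
$$\sum_{(i,j)\in G}\frac1{j-i+1}\le Y\ln(1+1/\theta)+R\big(1+\ln h+h\ln(1+\theta)\big).$$

*Proof.* For a pair in $G$, put $\tau=\tau(i,j)$, $u=\tau-i$, and $v=j-\tau+1\ge1$. The weight of the pair is $1/(u+v)$.

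If $u\ge\theta v$, then $\tau$ is not the initial anchor of $i$, and we charge the pair to this anchor. Each such anchor receives at most
$$\sum_{1\le v\le u/\theta}\frac1{u+v}\le\ln(1+1/\theta).$$

For the remaining pairs, fix $j$. The greedy algorithm for intervals gives at most $h$ distinct points of $[j]$ that together meet all the intervals for $j$. Suppose $[i,\tau]$ contains the point $p$, and put $v_p=j-p+1\ge v$. Since $u<\theta v$,
$$v_p\le j-i+1<(1+\theta)v_p.$$
So the pairs assigned to $p$ have total weight at most $1/v_p+\ln(1+\theta)$. The $v_p$ are distinct positive integers, so $\sum_p1/v_p\le1+\ln h$. Summing over $j$ completes the proof. □

### F.2 The hard instance

Let $R=\lfloor T^{c_0}\rfloor$, for a small absolute constant $c_0$ chosen below. Let $h=\lceil2\lambda/c_0\rceil$. For large $T$ we have $R\ge T^{c_0/2}$, so $R^h\ge n$. We will prove that
$$1-R^{-1/(4h)}\le R^{-1/(3200r)}.\tag{6}$$
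Since $h\le3\lambda/c_0$, this implies Theorem 5 with $c=\min\{c_0^2/24,\,c_0/6400\}$.

If $h>R^{1/4}$, the left side of (6) is at most $R^{-1/4}\ln R$, and (6) holds for large $T$. So assume $h\le R^{1/4}$.

**Transcripts.** Give the users distinct identifiers in $X=[R]^h$. Draw a uniform $A:X\to\mathbb F^{2R}$ and independent uniform challenges $\zeta_1,\dots,\zeta_R$.

For $j\in[R]$, put $W_{j,0}(x)=A(x)$. For $l\in[h]$, let $W_{j,l}(x)$ be the vector with the following entries, in a fixed order:
$$W_{j,l}(x)[i,i',e]=\mathrm{ev}\big(W_{i,l-1}(x^{l\to e}),\zeta_{i'}\big),\qquad1\le i<i'\le j,\quad e\in[R].\tag{7}$$
An empty vector evaluates to $0$. By induction, $W_{j,l}(x)$ depends on $x$ only through $x_{l+1},\dots,x_h$. In particular, $W_{j,h}$ is the same for all users.

A *$j$-transcript* is a tuple $w=(x,w_0,\dots,w_h)$ in which $x\in X$ and each $w_l$ has the same index set as $W_{j,l}$. For $k\le j$, its restriction $w^k$ is the $k$-transcript that keeps $x$, $w_0$, and the entries $[i,i',e]$ with $i'\le k$. We call $w$ *valid* if
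$$w_l[i,i',x_l]=\mathrm{ev}(w^i_{l-1},\zeta_{i'})\ \text{ for all }l\in[h],\ i<i'\le j,\qquad\text{and}\qquad w_h=W_{j,h}.\tag{8}$$
Each *true* transcript $(x,W_{j,0}(x),\dots,W_{j,h}(x))$ is valid.

For large $T$ we have $\varphi\le\sqrt R$, so transcripts have at most $R^4$ bits. We encode them with length $4R^4$. For $i<j$, let the circuit $\Phi_{ij}$ accept exactly the pairs $(\mathrm{Enc}(w^i),\mathrm{Enc}(w))$ with $w$ a valid $j$-transcript. The values $\zeta_1,\dots,\zeta_j$ and $W_{j,h}$ are hardwired into it.

The code is linear, so $\Phi_{ij}$ has size $R^{O(1)}$. Lemma 2 gives a polynomial $P_{ij}$ whose certificates, after padding, have length $R^{C_1}$ for an absolute integer $C_1\ge5$. Set $c_0=1/(C_1+3)$.

**Data.** The stream has $R$ consecutive *epochs*. In epoch $j$, each user reports:

1. the *label* $u_j$, which encodes the user's true $j$-transcript;
2. for each $i<j$, the lexicographically first certificate $\xi_{ij}$ with $P_{ij}(u_i,u_j,\xi_{ij})=0$;
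3. the *bulk* $U_j=\mathrm{rep}(u_j)$, which consists of $\lceil T/(8R^5)\rceil$ copies of $u_j$.

Each bulk has length $B\ge T/(2R)$. By the choice of $c_0$, the epochs fit in $T$ columns. The remaining columns are zero.

Epochs $1,\dots,j$ use no challenge after $\zeta_j$. The dataset also meets the hypothesis of Lemma 7, with $g=1$, $L=2R$, and $Z=\{\zeta_1,\dots,\zeta_R\}$.

### F.3 Analysis

*Proof of Theorem 5.* Run the generator and follow one uniformly random synthetic row. Let $u_i,\xi_{ij},U_i$ now denote the corresponding parts of that row. We set up four events.

*Most pairs are good.* Define
$$\Psi_{ij}=P_{ij}(u_i,u_j,\xi_{ij})+\mathrm{dist}(U_i,\mathrm{rep}(u_i)).$$
This polynomial has degree at most two, is nonnegative on all rows, and vanishes on real rows. Its absolute coefficients sum to at most $\kappa+4$. When the generator is accurate, the synthetic average of $\Psi_{ij}$ at the end of epoch $j$ is therefore at most $(\kappa+4)\alpha_0$.

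Call $(i,j)$ *good* if the chosen row has $\Psi_{ij}<1/64$ at that time. Set $\alpha_0=1/(2560(\kappa+4))$. Given accuracy, each pair fails to be good with probability at most $1/40$.

The weights $1/(j-i+1)$ of all pairs $i<j$ sum to at least $R(\ln R-2)$. By Markov's inequality, except with probability $1/3+1/10$,
$$\sum_{(i,j)\text{ good}}\frac1{j-i+1}\ge\tfrac34R(\ln R-2).\tag{9}$$

*There are few anchors.* Let $i$ be the first anchor of $i$. Its next anchor is the first epoch at whose end $U_i$ differs in at least $B/32$ positions from its value at the end of the previous anchor epoch, and so on. Each noninitial anchor accounts for at least $B/32$ separate revisions. Except with probability $1/10$, the row has at most $10rT$ revisions, and then
$$Y\le640\,rR.\tag{10}$$

*No challenge is lucky.* Take $i\le\tau<i'\le R$ and $0\le l<h$. Decode $U_i$ at the end of epoch $\tau$, using the repeated code, to obtain an $i$-transcript $(\hat x,\sigma_0,\dots,\sigma_h)$. The pair $(\sigma_l,W_{i,l}(\hat x))$ is independent of $\zeta_{i'}$. By (1), except with probability $R^4T^{-2}=o(1)$, all these choices satisfy
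$$\sigma_l\ne W_{i,l}(\hat x)\quad\Longrightarrow\quad\mathrm{ev}(\sigma_l,\zeta_{i'})\ne\mathrm{ev}(W_{i,l}(\hat x),\zeta_{i'}).\tag{11}$$

*No secret is released.* For each $j$, decode $u_j$ at the end of epoch $j$, and list the resulting pair $(x,w_0)$. Since $M=R^h\le T^{R^{1/4}}$, Lemma 7 shows that, except with probability $1/10+o(1)$, every listed pair has $w_0\ne A(x)$.

The four failure probabilities sum to less than $1$. Fix an outcome in which all four events hold. We verify that the good pairs satisfy the hypothesis of Lemma 8.

Fix $j$, and suppose $(i,j)$ is good. By Lemma 2, there is a valid $j$-transcript $w=(x,w_0,\dots,w_h)$ such that, at the end of epoch $j$,
$$\mathrm{dist}(u_j,\mathrm{Enc}(w))<\tfrac1{32}\qquad\text{and}\qquad\mathrm{dist}\big(U_i,\mathrm{rep}(\mathrm{Enc}(w^i))\big)<\tfrac1{32}.$$
The first bound shows that $w$ is the decoding of $u_j$. So $w$ does not depend on $i$, and $w_0\ne A(x)$. The second bound and the definition of anchors show that $U_i$ already decoded to $w^i$ at the end of epoch $\tau(i,j)$.

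Suppose there were good pairs $(i_0,j),\dots,(i_h,j)$ with $\tau(i_l,j)<i_{l+1}$ for all $l<h$. We claim that
$$w^{i_l}_l\ne W_{i_l,l}(x)\qquad\text{for }l=0,\dots,h.$$
For $l=0$, this says $w_0\ne A(x)$. Suppose it holds for some $l<h$. Apply (11) with $\tau=\tau(i_l,j)$ and $i'=i_{l+1}$. The two vectors then have different evaluations at $\zeta_{i_{l+1}}$. By (7) and (8), these evaluations are the entries $[i_l,i_{l+1},x_{l+1}]$ of $w^{i_{l+1}}_{l+1}$ and of $W_{i_{l+1},l+1}(x)$. This proves the claim for $l+1$.

The case $l=h$ contradicts $w_h=W_{j,h}$. So Lemma 8 applies to the good pairs. Choose $1+\theta=R^{1/(4h)}$. Using (9), (10), and $h\le R^{1/4}$, we get
$$\tfrac34(\ln R-2)\le640\,r\ln(1+1/\theta)+1+\tfrac12\ln R.$$
For large $T$, this gives $\ln(1+1/\theta)\ge(\ln R)/(3200r)$. Since $1+1/\theta=(1-R^{-1/(4h)})^{-1}$, this is (6). □
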